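\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath, amsfonts, amssymb}
\usepackage{enumitem}
\newcommand{\X}{\mathcal{X}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\begin{frontmatter}

\title{On the Existence of Linear-fractional Immersions for Invertible Discrete-time Systems on Compact Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Systems with several limit sets often have no continuous one-to-one immersion in a finite dimensional linear system. We determine what becomes possible when each linear update is divided by one linear function of the state. For homeomorphisms of compact finite dimensional metric spaces, we give necessary and sufficient conditions for a continuous one-to-one immersion in such a linear-fractional system, with no hyperbolicity or countability assumption. A second characterization covers diagonalizable matrices. For Morse--Smale flows without periodic orbits on closed $d$-manifolds, $3d+2$ observables suffice however many equilibria there are, and this bound is optimal for $d\geq2$.
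\end{abstract}

\end{frontmatter}

\section{Introduction}

A one-to-one immersion of a nonlinear system in a finite dimensional linear system reduces prediction to taking powers of a matrix. Applied Koopman operator theory searches for such immersions, but they are scarce. \cite{los23,los25} in continuous time, and \cite{rso26} in discrete time, proved that no continuous one exists if the state space is path connected, trajectories are precompact, and the $\omega$-limit sets are countably many but more than one. On a compact space, a flow with a continuous one-to-one linear immersion must come from a torus action \citep{ka23}. The obstruction can be escaped, for instance, by giving up continuity \citep{los25,pd23} or by using unbounded trajectories \citep{ak23}.

This paper starts from a feature shared by the four examples of \cite{rso26}. Each has a continuous one-to-one immersion in a \emph{linear-fractional} system
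\[
z_{t+1}=\frac{Az_t}{c^\top Az_t}.
\]
Such a system is still solved by matrix powers, since $z_t=A^tz_0/c^\top A^tz_0$, but its basins need not be closed. We ask which systems can be represented in this way, and answer the question for all homeomorphisms of compact finite dimensional metric spaces (Theorem~\ref{thm:main}). The criterion allows nonhyperbolic and quasiperiodic limit sets, uncountably many limit sets, and homoclinic trajectories. In the same setting we characterize when $A$ can be taken diagonalizable (Theorem~\ref{thm:diag}). For Morse--Smale flows without periodic orbits on closed $d$-manifolds, we show that one fixed system with $3d+2$ coordinates contains them all, and that for $d\geq2$ no smaller number always suffices (Theorem~\ref{thm:dim}).

The dynamics of a given linear map or flow on projective space is classical; see \cite{ayala13}, and \cite{nic10} for related flows on simplicial complexes. We know of no earlier characterization of its compact subsystems. Several ideas are borrowed. The series in Section~\ref{sec:diag} are of the kind used to invert weighted composition operators on one side \citep{am13}. Condition~\ref{t3} below is related to the mutually singular sets of \cite{hl19}, and \ref{t4} is a finite form of the hereditary almost equicontinuity of \cite{gm06}. Limits of trajectories are treated as broken trajectories, as in Morse theory. The main new tool is an extension result for observables that are rational along trajectories (Lemmas~\ref{lem:approx} and~\ref{lem:extend}).

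\emph{Notations:} Time is denoted by $t$ or $s$, and $k$ indexes sequences. A set $S$ is invariant if $f(S)=S$, and $S/\Z$ is then its space of orbits. Norms of vectors are Euclidean unless stated otherwise, and dimension means covering dimension.

\section{Preliminaries}

\subsection{Discrete-time Dynamical Systems}
We consider the system
\begin{equation}\label{eq:sys}
x_{t+1}=f(x_t),\qquad x_t\in\X,\quad t\in\Z .
\end{equation}

\begin{assum}\label{as}
$\X$ is a compact metric space of dimension $d<\infty$, and $f:\X\to\X$ is a homeomorphism.
\end{assum}

Finite dimension is necessary for a compact space to embed in any $\R^n$. Conversely, the Menger--N\"obeling theorem \citep{hw41} says that a separable metric space of dimension at most $d$ embeds in $[0,1]^{2d+1}$. If the space is compact and $n\geq2d+1$, embeddings form a dense $G_\delta$ set among its continuous maps to $\R^n$.

The limit sets $\omega(x)$ and $\alpha(x)$ consist of the limit points of $f^t(x)$ as $t\to+\infty$ and $t\to-\infty$. We write $\C$ for the union of all $\omega$-limit and $\alpha$-limit sets.

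\subsection{Definitions}

\begin{defn}[Linear-fractional immersion]
A continuous map $F:\X\to\R^n$ is a \emph{linear-fractional immersion of order $n$} if there are an invertible matrix $A$ and a vector $c$ such that $c^\top F=1$, $c^\top AF>0$, and
\[
F\circ f=\frac{AF}{c^\top AF}.
\]
\end{defn}

If $F$ is one-to-one, its inverse is continuous on $F(\X)$, and
\[
f^t(x)=F^{-1}\!\left(\frac{A^tF(x)}{c^\top A^tF(x)}\right),\qquad t\in\Z .
\]

\begin{rem}\label{rem:norm}
It suffices to find a continuous $F_0$ with $c^\top F_0>0$ such that $AF_0(x)$ is always a positive multiple of $F_0(f(x))$. Then $F_0/c^\top F_0$ is a linear-fractional immersion. It is one-to-one if $F_0$ takes nonproportional values at distinct points.
\end{rem}

\begin{rem}
For $z\neq0$ put $[z]=zz^\top/\|z\|^2$. This embeds projective space and turns the map induced by $A$ into $Z\mapsto AZA^\top/\operatorname{tr}(AZA^\top)$. Thus a one-to-one linear-fractional immersion exists exactly when \eqref{eq:sys} is conjugate to a subsystem of a real projective transformation.
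\end{rem}

\begin{defn}[Levels]
Disjoint compact invariant sets $C_1,\dots,C_m$, possibly empty, with union $\C$ are \emph{levels} if for every $x\in\X$ there are indices $a(x)\leq b(x)$ with
\[
\alpha(x)\subseteq C_{a(x)},\qquad \omega(x)\subseteq C_{b(x)}.
\]
The levels are \emph{strict} if $a(x)<b(x)$ for all $x\notin\C$.
\end{defn}

By uniform continuity, a trajectory segment that stays close enough to $\C$ stays close to a single level.

\begin{defn}[Excursions]
A sequence $(x_k)$ in $\X$ \emph{makes $r$ excursions} if there are times $t_k^1<\dots<t_k^r$, with $t_k^{i+1}-t_k^i\to\infty$, such that each $f^{t_k^i}(x_k)$ converges to a point $y_i\notin\C$.
\end{defn}

\begin{defn}[Equicontinuity]
The system is \emph{equicontinuous on} an invariant set $U$ if $x_k\to x$, with $x_k,x\in U$, implies $\sup_{t\in\Z}\dist(f^t(x_k),f^t(x))\to0$.
\end{defn}

\begin{defn}[Rational curve]
A \emph{rational curve of size $N$} is a map $R=P/q:\R\to\R^p$, where $q$ and the entries of $P$ are polynomials of degree at most $N$, and $q>0$ and $\|R\|\leq N$ on $\R$. Its limits at $\pm\infty$ agree and are denoted $R(\infty)$.
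\end{defn}

\begin{lem}\label{lem:rat}
\emph{(a)} Every sequence of rational curves of size $N$ has a subsequence that converges to such a curve, locally uniformly off a finite set.

\emph{(b)} If $R$ has size $N$ and $Y>0$, then the Poisson average
\[
\widetilde R(t)=\frac1\pi\int_\R\frac{Y\,R(t+s)}{s^2+Y^2}\,ds
\]
is a rational curve of size $N$ with a denominator $\tilde q$ satisfying $|\tilde q'/\tilde q|\leq N/Y$. For fixed $R$, we have $\widetilde R\to R(\infty)$ uniformly as $Y\to\infty$.
\end{lem}

\begin{pf}
(a) Scale the coefficient vectors of $(P_k,q_k)$ to have norm one and pass to a limit $(P,q)$. Since $\|P\|\leq Nq$ on $\R$, the polynomial $q$ is nonzero. Convergence holds off its real zeros, and these cancel in $P/q$.

(b) By partial fractions, $R=R(\infty)+R_++R_-$, where $R_\pm$ vanish at infinity, $R_+$ has its poles in the lower half-plane, and $R_-$ in the upper one. The Poisson formula gives $\widetilde R(t)=R(\infty)+R_+(t+\mathrm{i}Y)+R_-(t-\mathrm{i}Y)$. So the zeros of $q$ move a distance $Y$ away from the real axis, which bounds $\tilde q'/\tilde q$. Averaging preserves $\|R\|\leq N$. The last claim holds because $R-R(\infty)$ vanishes at infinity and the kernel has mass one and height $1/(\pi Y)$. \hfill\qed
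\end{pf}

An invariant set $U$ is \emph{proper} if it is locally compact and each compact $W\subseteq U$ meets $f^t(W)$ for only finitely many $t$.

\begin{lem}\label{lem:proper}
If $U$ is proper, then $U/\Z$ is locally compact, separable and metrizable. There are an embedding $\iota:U/\Z\to[0,1]^{2d+1}$ and a continuous $\tau:U\to\R$ with $\tau\circ f=\tau+1$.
\end{lem}

\begin{pf}
The action of $\Z$ is free and properly discontinuous. So the quotient is Hausdorff and the quotient map is a local homeomorphism. This gives the topological claims and $\dim U/\Z\leq d$, hence $\iota$. A partition of unity on $U/\Z$ gives a continuous $\chi\geq0$ on $U$ for which $\sum_s\chi\circ f^s$ is positive and locally finite. Take $\tau=-\sum_s s\,\chi\circ f^s\big/\sum_s\chi\circ f^s$. \hfill\qed
\end{pf}

\section{Main theorems}

\begin{thm}\label{thm:main}
Under Assumption~\ref{as}, the system \eqref{eq:sys} has a one-to-one linear-fractional immersion if and only if there are levels $C_1,\dots,C_m$, a continuous map $h:\X\to\R^p$, an orthogonal matrix $K$, and an integer $N$ such that:
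\begin{enumerate}[leftmargin=*,label={(T\arabic*)}]
\item\label{t1} On $\C$, the map $h$ is one-to-one and $h\circ f=Kh$.
\item\label{t2} There are rational curves $R_{x,j}$ of size $N$, for $x\in\X$ and $1\leq j\leq m$, with the following property. For every $\epsilon>0$ there is $\delta>0$ such that, for all $x$, $j$ and $t$,
\[
\|h(f^t(x))-K^tR_{x,j}(t)\|\leq\epsilon
\]
whenever $\dist(f^t(x),C_j)\leq\delta$.
\item\label{t3} No sequence makes more than $N$ excursions.
\item\label{t4} There are finitely many closed invariant sets $\C=X_0\subseteq X_1\subseteq\dots\subseteq X_M=\X$ such that the system is equicontinuous on each $X_l\setminus X_{l-1}$.
\end{enumerate}
\end{thm}

Condition \ref{t1} asks for a linear immersion of the limit sets alone. Condition \ref{t2} restricts how a nearby trajectory may drift along a level. Both depend only on the restriction of $h$ to $\C$. Conditions \ref{t3} and \ref{t4} bound the number of pieces into which trajectories break in a limit, and the number of times such breaking can be nested. Example~\ref{ex:shift} shows that none of \ref{t2}--\ref{t4} can be omitted, and that rationality of the drift is a real restriction.

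When the limit sets are finitely many periodic orbits, the criterion is purely topological. A \emph{heteroclinic cycle} is a cyclic list of at least two distinct fixed points, each joined to the next by a trajectory.

\begin{cor}\label{cor:finite}
Let Assumption~\ref{as} hold, let $\C$ be finite, and let $q$ be a common period of its points. Then \eqref{eq:sys} has a one-to-one linear-fractional immersion if and only if $f^q$ has no heteroclinic cycle and satisfies \ref{t3} and \ref{t4}.
\end{cor}

\begin{pf}
An immersion for $f$ is one for $f^q$. If $F$ is one for $f^q$, then $F\otimes(F\circ f)\otimes\dots\otimes(F\circ f^{q-1})$ is one for $f$, with linear map $z_1\otimes\dots\otimes z_q\mapsto z_2\otimes\dots\otimes z_q\otimes Az_1$. So assume $q=1$. Along a trajectory from $\xi$ to $\xi'$, the sequence $K^{-t}h(f^t(x))$ has limits $h(\xi)$ and $h(\xi')$. By \ref{t2} these agree if the levels agree. Hence the level strictly increases when $\xi\neq\xi'$, which excludes cycles. Conversely, without cycles the fixed points can be ordered as one-point levels. Then \ref{t1} and \ref{t2} hold with $K=I$ and constant curves. \hfill\qed
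\end{pf}

The next theorem shows that Jordan blocks are needed exactly to represent drift and trajectories that return to their own level.

\begin{thm}\label{thm:diag}
Under Assumption~\ref{as}, the system \eqref{eq:sys} has a one-to-one linear-fractional immersion with $A$ diagonalizable over $\mathbb{C}$ if and only if:
\begin{enumerate}[leftmargin=*,label={(T\arabic*$'$)}]
\item\label{s1} Condition \ref{t1} holds for some continuous $h$ and orthogonal $K$.
\item\label{s2} There are strict levels.
\item\label{s3} For every $\epsilon>0$ there is $\delta>0$ such that, if $x,\dots,f^T(x)$ all lie within $\delta$ of $\C$, then some $\xi\in\C$ satisfies $\dist(f^t(x),f^t(\xi))\leq\epsilon$ for $0\leq t\leq T$.
\end{enumerate}
\end{thm}

Conditions \ref{s1} and \ref{s3} are automatic when $\C$ is finite. Recall that a system on a closed manifold is \emph{Morse--Smale} if its nonwandering set consists of finitely many hyperbolic fixed points and periodic orbits, whose stable and unstable manifolds meet transversally.

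\begin{cor}
On a closed manifold, Morse--Smale diffeomorphisms and time-one maps of Morse--Smale flows have one-to-one linear-fractional immersions. For an open and dense set of $C^1$ diffeomorphisms, such an immersion exists if and only if the topological entropy is zero.
\end{cor}

\begin{pf}
Morse--Smale systems have no cycles or homoclinic trajectories, which gives \ref{s2}. Their set $\C$ consists of finitely many points and rigidly rotated circles, which gives \ref{s1}. Near a hyperbolic periodic orbit, a flow is topologically conjugate to its normal linearization \citep{ps70}, and the bundle projection supplies $\xi$ in \ref{s3}.

By \cite{cro10}, the diffeomorphisms that are Morse--Smale or have a transverse homoclinic point form a $C^1$ open and dense set. The former have zero entropy and the latter positive entropy. Finally, \ref{t1} forces zero entropy, because all invariant probability measures are carried by $\C$, where $f$ is conjugate to an isometry. \hfill\qed
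\end{pf}

For flows such as generic gradient flows, the order can be bounded independently of the number of attractors.

\begin{thm}\label{thm:dim}
Let $f^t$, $t\in\R$, be a smooth Morse--Smale flow without periodic orbits on a closed $d$-manifold $\X$. Put
\begin{align*}
D&=\diag(0,0,\tfrac12,1,1,\tfrac32,\dots,d-\tfrac12,d,d),\\
c&=(1,0,1,1,0,1,\dots,1,1,0)^\top .
\end{align*}
There is a one-to-one $F:\X\to\R^{3d+2}$ that is a linear-fractional immersion of every $f^t$, with $A=e^{tD}$ and this $c$.

For each $d\geq2$, there is such a flow on a connected manifold whose time-one map has no one-to-one linear-fractional immersion of order less than $3d+2$, for any $A$ and $c$.
\end{thm}

\subsection{Proof of Theorem \ref{thm:main}}

We begin with necessity.

\begin{lem}\label{lem:nec}
If $F$ is a one-to-one linear-fractional immersion of order $n$, then \ref{t1}--\ref{t4} hold, and no sequence makes more than $n-1$ excursions.
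\end{lem}

\begin{pf}
By the real Jordan form, we can choose coordinates in which $\R^n$ is an orthogonal sum $V_1\oplus\dots\oplus V_m$ and
\[
A=\rho_j\Theta e^{B}\ \text{ on }V_j,\qquad 0<\rho_1<\dots<\rho_m .
\]
Here $\Theta$ is orthogonal, $B$ is nilpotent, they commute, and both preserve each $V_j$. Put $h(x)=[F(x)]$ and $KZ=\Theta Z\Theta^\top$. Then $K$ is orthogonal for the Frobenius norm, and $h$ embeds $\X$ because $c^\top F=1$.

Write $F(x)=\sum_j z_j$ with $z_j\in V_j$. Let $a$ and $b$ be the first and last indices with $z_j\neq0$. Let $u^-=B^{\nu^-}z_a$ and $u^+=B^{\nu^+}z_b$, with $\nu^\pm$ as large as possible subject to $u^\pm\neq0$. Keeping the leading term of $A^tF(x)$ gives
\begin{equation}\label{eq:lead}
h(f^t(x))-K^t[u^\pm]\to0\qquad(t\to\pm\infty).
\end{equation}
Put $C_j=F^{-1}(V_j\cap\ker B)$. By \eqref{eq:lead}, $\alpha(x)\subseteq C_a$ and $\omega(x)\subseteq C_b$. On $C_j$ we have $h\circ f=Kh$, so each point of $C_j$ lies in its own $\omega$-limit set. Thus the $C_j$ are levels and \ref{t1} holds.

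For \ref{t2}, let $R_{x,j}(t)=[e^{tB}z_j]$, or $0$ if $z_j=0$. This curve has size $2n$. The matrix $K^tR_{x,j}(t)$ is the value at $f^t(x)$ of the function $y\mapsto[F(y)_j]$, which is continuous near $C_j$ and equals $h$ on $C_j$.

For \ref{t4}, let $w(x)=2n(b-a)+\nu^-+\nu^+$. This function is bounded and vanishes exactly on $\C$. Suppose $x_k\to x$. For large $k$, $a(x_k)\leq a(x)$ and $b(x_k)\geq b(x)$, and if both are equalities then $\nu^\pm(x_k)\geq\nu^\pm(x)$. Since $\nu^\pm<n$, we get $w(x_k)\geq w(x)$, with equality only if all four integers agree. So $X_l=\{w\leq l\}$ is closed, and it is invariant. If $w(x_k)=w(x)$, then $u^\pm(x_k)\to u^\pm(x)$ and \eqref{eq:lead} holds uniformly in $k$. This gives equicontinuity.

For \ref{t3}, let $(x_k)$ make excursions with limits $y_1,\dots,y_r$. At time $t_k^i$, the component of index $b=b(y_i)$ is bounded away from zero. After $s$ further steps, the ratio to it of a component of index $j<b$ is $O(s^{2n}(\rho_j/\rho_b)^s)$. Hence $b(y_i)\leq a(y_{i+1})$, and at most $m-1$ of the $y_i$ have $a(y_i)<b(y_i)$.

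Now consider those $i$ with $a(y_i)=b(y_i)=j$. Along a subsequence on which $\Theta^{t_k^i}$ converges, positive multiples of $e^{t_k^iB}F(x_k)_j$ converge to a vector $v_i$, and $Bv_i\neq0$ since $y_i\notin\C$. Choose a linear functional $\zeta$ with $\zeta(Bv_i)\neq0$ for all these $i$. The polynomial $t\mapsto\zeta(e^{tB}F(x_k)_j)$ has degree less than $\dim V_j$. After translation by $t_k^i$ and scaling, it converges to a nonconstant polynomial, so it has a complex zero within bounded distance of $t_k^i$. There are therefore at most $\dim V_j-1$ such $i$. In total, $r\leq n-1$. \hfill\qed
\end{pf}

For sufficiency, assume \ref{t1}--\ref{t4}. A \emph{sequence space} will mean a finite dimensional, shift-invariant space $E$ of real sequences on $\Z$. A \emph{pair over $E$} is $(Q,P)\in E\times E^p$ with $Q>0$. Its \emph{ratio sequence} is
\[
g(t)=\left(\log\frac{Q(t+1)}{Q(t)},\ \frac{P(t)}{Q(t)}\right)\in\R\times\R^p .
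\]
On $\R\times\R^p$ we use the maximum of the two norms. Ratio sequences have two useful properties.
\begin{enumerate}[leftmargin=*,label={(R\arabic*)}]
\item\label{r1} The sum of the ratio sequences of $(Q,P)$ and $(Q',P')$ is that of $(QQ',PQ'+QP')$.
\item\label{r2} If the ratio sequences of finitely many pairs lie in a given ball at time $t$, so does that of any positive linear combination of the pairs. Indeed, both quotients become convex combinations of the original ones.
\end{enumerate}
A continuous map $G$ from an invariant set to $\R\times\R^p$ is \emph{rational} if all the sequences $t\mapsto G(f^t(x))$ are ratio sequences over a single sequence space.

We construct, by induction on $l$, a rational map $G=(\lambda,h)$ on $X_l$ such that $h$ is one-to-one and $\lambda=j$ on $C_j$. The number $p$ grows during the induction. On $\C$, the map $h$ remains the given one padded with zeros, and $K$ is padded with an identity block. On $X_0$ the pairs $(e^{jt},e^{jt}K^th(x))$, for $x\in C_j$, start the induction.

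Suppose $G$ has been constructed on $X_{l-1}$, with sequence space $E$. Extend it continuously to $\X$ by the Tietze theorem, and note that \ref{t2} still holds. Put $U=X_l\setminus X_{l-1}$. By \ref{t2}, the limits
\[
h^\pm(x)=\lim_{t\to\pm\infty}K^{-t}h(f^t(x))
\]
exist, and they agree when $a(x)=b(x)$. Also $\lambda(f^t(x))$ tends to $a(x)$ at $-\infty$ and to $b(x)$ at $+\infty$. By \ref{t4}, the whole trajectory depends continuously on $x\in U$ in the uniform metric. So on $U$ the indices $a,b$ are locally constant and $h^\pm$ are continuous. These limits, and the convergence $\dist(f^t(x),\C)\to0$, are uniform on compact subsets of $U$. In particular, $U$ is proper.

A ratio sequence $g=(g_1,g_2)$ has \emph{type $(a,b)$} if $g_1$ tends to $a$ at $-\infty$ and to $b$ at $+\infty$, and $K^{-t}g_2(t)$ has limits $\beta^\pm$ at $\pm\infty$ that agree if $a=b$. Its \emph{switch} is
\[
\sigma=\frac{e^{g_1}-e^a}{e^b-e^a}\ \text{ if }a<b,\qquad \sigma=0\ \text{ if }a=b .
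\]
The switch is bounded, and goes from $0$ to $1$ if $a<b$. The sequence $Q\sigma$ lies in the same sequence space as $Q$.

\begin{lem}\label{lem:approx}
There is a sequence space $E'$ with the following property. For $x\in U$, let $\epsilon(x)$ be the infimum of $\sup_t\|g(t)-G(f^t(x))\|$ over ratio sequences $g$ over $E'$ of type $(a(x),b(x))$. Then $\epsilon$ is bounded, and $\epsilon(x_k)\to0$ whenever the orbits of $x_k$ leave every compact subset of $U/\Z$.
\end{lem}

\begin{pf}
Let $E'$ be spanned by products of at most $2N+3$ factors, each of which is an element of $E$, an entry of $K^t$, a polynomial of degree at most $N$, or $e^{jt}$ for an integer $|j|\leq m(N+1)$. The pair $(e^{at}+e^{bt},0)$ shows that $\epsilon\leq2\sup\|G\|$. For the second claim it suffices to prove convergence along a subsequence.

\emph{Breaking the trajectory.} By \ref{t3}, pass to a subsequence making the largest possible number $r\geq0$ of excursions. Their limits $y_i$ lie in $X_l$ but not in $U$, hence in $X_{l-1}$. By maximality, for every $\delta>0$ there is $T$ such that, for large $k$, the point $f^t(x_k)$ is within $\delta$ of $\C$ whenever $|t-t_k^i|\geq T$ for all $i$. Each of these stretches stays near one level. So, along a subsequence, there are $j_0\leq\dots\leq j_r$ with
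\[
a(x_k)=j_0,\quad a(y_i)=j_{i-1},\quad b(y_i)=j_i,\quad b(x_k)=j_r,
\]
and the stretch after the $i$-th excursion is near $C_{j_i}$.

Let $(Q_i,P_i)$ be a pair over $E$ with ratio sequence $G(f^t(y_i))$, and let $\sigma_i$ be its switch. The sequence
\begin{multline*}
v_i(t)=h(f^t(y_i))\\
-K^t\big[(1-\sigma_i(t))h^-(y_i)+\sigma_i(t)h^+(y_i)\big]
\end{multline*}
tends to zero as $|t|\to\infty$. Write $R_k^i=R_{x_k,j_i}$ for $0\leq i\leq r$. By Lemma~\ref{lem:rat}(a) we may assume that, off finite sets,
\[
K^{t_k^i}R_k^{i-1}(t_k^i+\cdot)\to S_i^-,\qquad K^{t_k^i}R_k^{i}(t_k^i+\cdot)\to S_i^+ .
\]
Apply \ref{t2} at time $t_k^i+s$, let $k\to\infty$, and then let $s\to\pm\infty$. This gives $S_i^\pm(\infty)=h^\pm(y_i)$.

\emph{The approximation.} Fix $Y>0$, and let tildes denote Poisson averages. Let $q_k$ be the product of the denominators of $\widetilde R_k^0,\dots,\widetilde R_k^r$. Define $g_k=(\lambda_k,h_k)$ by
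\begin{align*}
\lambda_k(t)={}&j_0+\sum_{i=1}^r\big(\lambda(f^{t-t_k^i}(y_i))-j_{i-1}\big)+\log\frac{q_k(t+1)}{q_k(t)},\\
h_k(t)={}&K^t\widetilde R_k^0(t)+\sum_{i=1}^r v_i(t-t_k^i)\\
&+\sum_{i=1}^r\sigma_i(t-t_k^i)K^t\big(\widetilde R_k^i(t)-\widetilde R_k^{i-1}(t)\big).
\end{align*}
This is a ratio sequence over $E'$, with
\[
Q(t)=e^{(j_0-\sum_{i=1}^r j_{i-1})t}\,q_k(t)\prod_{i=1}^rQ_i(t-t_k^i).
\]
When $j_{i-1}=j_i$ we have $R_k^{i-1}=R_k^i$. Hence the sums telescope as $t\to+\infty$, and $g_k$ has type $(j_0,j_r)$. The logarithmic term in $\lambda_k$ is at most $N(N+1)/Y$ in absolute value. We omit that term in the next two cases.

\emph{The error.} Let $(t_k)$ be any sequence of times. Along a subsequence, one of two cases occurs.

First, $t_k=t_k^i+s$ with $i$ and $s$ fixed. Then $f^{t_k}(x_k)\to f^s(y_i)$ and $\lambda_k(t_k)\to\lambda(f^s(y_i))$. By telescoping and dominated convergence, $h_k(t_k)$ tends to
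\[
K^s\big[(1-\sigma_i(s))\widetilde S_i^-(s)+\sigma_i(s)\widetilde S_i^+(s)\big]+v_i(s).
\]
As $Y\to\infty$, this tends to $h(f^s(y_i))$ uniformly in $s$, by Lemma~\ref{lem:rat}(b).

Second, $t_k$ is increasingly far from all excursion times and follows exactly $i$ of them. We may assume $f^{t_k}(x_k)\to\xi\in C_{j_i}$. Then $\lambda_k(t_k)\to j_i=\lambda(\xi)$, and $h_k(t_k)-K^{t_k}\widetilde R_k^i(t_k)\to0$. By \ref{t1} and \ref{t2}, $K^{t_k}R_k^i(t_k+s)\to h(\xi)$ for every integer $s$. So the limit curve in Lemma~\ref{lem:rat}(a) is the constant $h(\xi)$, and dominated convergence gives $h_k(t_k)\to h(\xi)$.

Thus $\limsup_k\sup_t\|g_k(t)-G(f^t(x_k))\|$ tends to zero as $Y\to\infty$, and $\epsilon(x_k)\to0$. \hfill\qed
\end{pf}

\begin{lem}\label{lem:extend}
The restriction of $G$ to $X_{l-1}$ has a rational extension $G'$ to $X_l$.
\end{lem}

\begin{pf}
Let $x\in U$ and $0<\eta\leq1$. Choose $g$ over $E'$, of type $(a(x),b(x))$, with error less than $\epsilon(x)+\eta$. It has the same two properties for all $y$ in a compact neighborhood $W\subseteq U$ of $x$. Let $\sigma$ be its switch and $\beta^\pm$ its limits. Form $g_y$ by adding to $g_2$ the sequence
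\[
K^t\big[(1-\sigma(t))(h^-(y)-\beta^-)+\sigma(t)(h^+(y)-\beta^+)\big].
\]
Then $g_y$ is the ratio sequence of a pair $(Q,P_y)$ depending continuously on $y$. The pair lies over the space $E''$ spanned by $E'$ and its products with entries of $K^t$. Since $|g_1|\leq3\sup\|G\|+1$, the switch is bounded independently of $x$. So the error $\|g_y(t)-G(f^t(y))\|$ is at most a fixed multiple of $\epsilon(x)+\eta$. Moreover, it tends to zero as $|t|\to\infty$, uniformly for $y\in W$.

Write $U/\Z$ as a union of compact sets $S_1,S_2,\dots$ whose neighborhoods $S_1',S_2',\dots$ form a locally finite family. For each $i$, perform the above construction with $\eta=1/i$ at finitely many points, with each $W$ projecting into $S_i'$. Choose these points, and continuous functions $\chi\geq0$ supported in the sets $W$, so that the projections of the sets $\{\chi>0\}$ cover $S_i$. Enumerate all the data as $(W_\nu,\chi_\nu,Q^\nu,P^\nu_y)$. By Lemma~\ref{lem:approx}, the uniform errors tend to zero as $\nu\to\infty$.

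For $x\in U$, define a pair over $E''$ by
\[
(Q_x,P_x)(t)=\sum_{\nu}\sum_{s\in\Z}\chi_\nu(f^s(x))\,\big(Q^\nu,P^\nu_{f^s(x)}\big)(t-s).
\]
The sum is locally finite, $Q_x>0$, and $(Q_{f(x)},P_{f(x)})(t)=(Q_x,P_x)(t+1)$. Let $G'(x)$ be the value of its ratio sequence at $t=0$, and put $G'=G$ on $X_{l-1}$. Then $G'$ is continuous on $U$, and $t\mapsto G'(f^t(x))$ is that ratio sequence.

It remains to check continuity when $x_k\in U$ converges to a point of $X_{l-1}$. By \ref{r2}, $\|G'(x_k)-G(x_k)\|$ is at most the error of some term $(\nu_k,s_k)$, taken at $y=f^{s_k}(x_k)\in W_{\nu_k}$ and at time $-s_k$. Along a subsequence, either $\nu_k\to\infty$, or $\nu_k$ is constant and $|s_k|\to\infty$. In both cases the error tends to zero. \hfill\qed
\end{pf}

\begin{lem}\label{lem:sep}
There is a rational map $H=(H_1,H_2)$ on $X_l$ that vanishes on $X_{l-1}$, with $H_2$ one-to-one and nowhere zero on $U$.
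\end{lem}

\begin{pf}
Take $\iota$ and $\tau$ from Lemma~\ref{lem:proper}, and a continuous $\theta:U/\Z\to(0,1]$ that vanishes at infinity. Regard $\iota$ and $\theta$ as functions on $U$, put $u=\theta\tau$, and define on $U$
\[
H=\left(\log\frac{1+(u+\theta)^2}{1+u^2},\ \frac{\theta\,(1,u,\iota)}{1+u^2}\right).
\]
Along a trajectory this is a ratio sequence over the quadratic polynomials, with $Q(t)=1+(u+\theta t)^2$. We have $\|H\|=O(\theta)$, and $H\to0$ uniformly as $|u|\to\infty$. If $x_k$ approaches $X_{l-1}$ with $\theta(x_k)$ bounded below, then $x_k=f^{s_k}(y_k)$ with $y_k$ in a compact subset of $U$ and $|s_k|\to\infty$, so $|u(x_k)|\to\infty$. Thus $H$ extends continuously by zero. Finally, $H_2$ determines $u$ and $\iota$. These determine the orbit, then $\theta$ and $\tau$, and hence the point. \hfill\qed
\end{pf}

\begin{pf*}{Proof of Theorem \ref{thm:main}.}
Necessity is Lemma~\ref{lem:nec}. For sufficiency, the map $(G_1'+H_1,(G_2',H_2))$ is rational on $X_l$ by \ref{r1}, and its second component is one-to-one. This completes the induction.

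We obtain $G=(\lambda,h)$ on $\X$, rational over some $E$, with $h$ one-to-one. Let $F(x)=(Q_x,P_x)\in E^{1+p}$ be the unique pair with ratio sequence $G(f^t(x))$ and $Q_x(0)=1$. Each value $(Q_x,P_x)(t)$ is continuous in $x$, and $E$ is finite dimensional, so $F$ is continuous. It is one-to-one since $P_x(0)=h(x)$. Let $A$ be the shift on $E^{1+p}$ and let $c^\top(Q,P)=Q(0)$. Then $c^\top F=1$ and $AF=e^{\lambda}\,F\circ f$, as required. \hfill\qed
\end{pf*}

\subsection{Proof of Theorem \ref{thm:diag}}\label{sec:diag}

Strict levels form a Morse decomposition. We use the following standard consequences; see \cite{con78} for flows and \cite{akin93} for maps. For each $j$, the compact sets $\{a>j\}$ and $\{b\leq j\}$ are an attractor and its dual repeller. Forward iterates converge to the attractor uniformly on compact sets disjoint from the repeller, and the attractor has arbitrarily small forward invariant neighborhoods. The symmetric statements hold in reverse time. The remaining set $O_j=\{a\leq j<b\}$ is proper, and some compact subset of it meets all its orbits.

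Take a partition of unity $(\chi_j)$ subordinate to the open sets $\{a\leq j\leq b\}$, and put $L=\sum_jj\chi_j$. Then $a\leq L\leq b$, and $L=j$ near $C_j$. For $\mu\in\R$, define the weighted Koopman operator
\[
T_\mu\phi=e^{L-\mu}\,\phi\circ f .
\]

\begin{lem}\label{lem:decay}
If $\phi$ is continuous with compact support in $\{a<\mu\}$, then $\sup\|T_\mu^t\phi\|$ decays exponentially as $t\to+\infty$. If the support lies in $\{b>\mu\}$, it decays exponentially as $t\to-\infty$.
\end{lem}

\begin{pf}
Let $j$ be the largest integer below $\mu$. Backward iterates of $\supp\phi$ converge uniformly to $\{b\leq j\}$, where $L\leq j$. So if $f^t(x)\in\supp\phi$, then $L-\mu\leq(j-\mu)/2$ at all but boundedly many of $x,\dots,f^{t-1}(x)$. The second claim is symmetric. \hfill\qed
\end{pf}

Hence, for $\phi$ compactly supported in $\{a<\mu<b\}$, the function $S_\mu\phi=\sum_{t\in\Z}T_\mu^t\phi$ is continuous, is fixed by $T_\mu$, and vanishes off that set.

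\begin{lem}\label{lem:local}
Under \ref{s1}--\ref{s3}, there is a continuous $\psi$ on a neighborhood of $C_j$ with $\psi\circ f=K\psi$, and $\psi=h$ on $C_j$.
\end{lem}

\begin{pf}
Write $h_x(t)=K^{-t}h(f^t(x))$. If the orbit of $x$ meets $\{\chi_j>0\}$, put
\[
\psi(x)=\lim_{T\to\infty}\frac{\sum_{|t|\leq T}\chi_j(f^t(x))\,h_x(t)}{\sum_{|t|\leq T}\chi_j(f^t(x))}.
\]
If $a(x)<j<b(x)$, the sums have a fixed finite range near $x$, so $\psi$ is defined and continuous there.

Otherwise, fix $\epsilon>0$. Intersecting a forward invariant neighborhood of $\{a\geq j\}$ with a backward invariant neighborhood of $\{b\leq j\}$ gives a small open neighborhood $W\subseteq\{\chi_j=1\}$ of $C_j$ that no trajectory re-enters after leaving. By \ref{s1} and \ref{s3}, we can arrange that every $h_y$ varies by at most $\epsilon$ over the times spent in $W$. The compact set $\supp\chi_j\setminus W$ is covered by the proper open sets $O_i$, so the number of visits of a trajectory to it is uniformly bounded.

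The trajectory of $x$ spends infinitely many steps in $W$, and $\epsilon$ is arbitrary, so the limit exists. Fix $t_0$ with $f^{t_0}(x)\in W$. Points $y$ close to $x$ spend as many steps in $W$ as we please, including the step $t_0$. Hence $\|\psi(y)-h_y(t_0)\|\leq2\epsilon$ near $x$, which proves continuity. The two identities hold because $h_{f(x)}(t)=Kh_x(t+1)$, and $h_x$ is constant for $x\in C_j$. \hfill\qed
\end{pf}

\begin{pf*}{Proof of Theorem \ref{thm:diag}.}
If $A$ is diagonalizable, then $B=0$ in Lemma~\ref{lem:nec}. So $a(x)=b(x)$ implies $x\in\C$, which is \ref{s2}. The curves $R_{x,j}$ are constant, so $K^{-t}h(f^t(x))$ is nearly constant along a segment close to $\C$. As $h$ embeds $\X$, \ref{s3} holds with $\xi$ a point of $\C$ nearest to $x$. Condition \ref{s1} was proved in that lemma.

Conversely, append a constant coordinate $1$ to $h$, and a corresponding entry $1$ to $K$. Fix $j$ and put $T=K^{-1}T_j$. Multiplying $\psi$ by a cutoff gives a continuous $\phi$ on $\X$ that equals $\psi$ near $C_j$ and vanishes near the other levels. Then $T\phi-\phi$ vanishes near $\C$. The open sets $\{a<j\}$ and $\{b>j\}$ cover $\X\setminus C_j$. A partition of unity therefore gives $T\phi-\phi=\eta^-+\eta^+$, with $\eta^\pm$ compactly supported in these respective sets and zero on $\C$. By Lemma~\ref{lem:decay},
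\begin{equation}\label{eq:correct}
\phi_j=\phi+\sum_{t\geq0}T^t\eta^--\sum_{t<0}T^t\eta^+
\end{equation}
is continuous. It satisfies $T\phi_j=\phi_j$, equals $h$ on $C_j$, and vanishes on the other levels.

Next take $\chi\geq0$, compactly supported in $O_j$ and positive somewhere on each of its orbits. Then $u_j=S_{j+1/3}\chi$ is positive exactly on $O_j$. With $\iota$ and $\tau$ from Lemma~\ref{lem:proper} for $O_j$, we have
\[
S_{j+1/3}(\chi\iota)=u_j\iota,\qquad S_{j+2/3}(\chi e^{\tau/3})=u_je^{\tau/3}.
\]
Let $F_0$ list the functions $\phi_j$, $u_j$, $u_j\iota$ and $u_je^{\tau/3}$ for all $j$. Then $AF_0=e^LF_0\circ f$, where $A$ has blocks $e^jK$, $e^{j+1/3}I$ and $e^{j+2/3}$, and so is diagonalizable.

Up to scale, $F_0(x)$ determines whether $x\in O_j$, and if so it determines $\iota(x)$ and $\tau(x)$, hence $x$. If $x$ lies in no $O_j$, then $x\in\C$, and the appended coordinate lets us recover $h(x)$. Finally, the appended coordinates of the $\phi_j$ sum to $1$ on $\C$. Adding a large multiple of $\sum_ju_j$ makes this sum positive on all of $\X$. Remark~\ref{rem:norm} applies. \hfill\qed
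\end{pf*}

\subsection{Proof of Theorem \ref{thm:dim}}

\begin{pf*}{Proof of existence.}
For $0\leq j\leq d$, let $C_j$ be the set of equilibria whose stable manifolds have dimension $j$. By transversality, the nonconstant trajectories from $\xi\in C_a$ to $\xi'\in C_b$, if there are any, fill a manifold $W(\xi,\xi')$ of dimension $\ell=b-a\geq1$. Its orbit space is a manifold of dimension $\ell-1$. In particular, the levels are strict. With $L$ as before, put
\[
T_\mu^t\phi=\exp\Big(\int_0^t(L\circ f^s-\mu)\,ds\Big)\,\phi\circ f^t,\qquad t\in\R .
\]
Lemma~\ref{lem:decay} holds with the same proof, and we now set $S_\mu\phi=\int_\R T_\mu^t\phi\,dt$.

Give the equilibria distinct real labels $s_\xi$. Let $\mathcal F$ be the closed affine space of continuous maps $F:\X\to\R^{3d+2}$ with two properties. First, a coordinate whose diagonal entry in $D$ is $\mu$ is fixed by all $T_\mu^t$. Second, at $\xi\in C_j$ the two coordinates with $\mu=j$ equal $(1,s_\xi)$, and the others vanish.

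This space is nonempty. Indeed, let $\phi$ be smooth, equal to $(1,s_\xi)$ near each $\xi\in C_j$, and zero near the other equilibria. Split $\frac{d}{dt}T_j^t\phi|_{t=0}$ as $\eta^-+\eta^+$, as before. Formula \eqref{eq:correct}, with $T_j^t$ and with integrals in place of sums, gives the block $\mu=j$. For $\mu=j+\frac12$, take a large multiple of a function $S_\mu\chi\geq0$ that is positive on $O_j$. This also shows that the open subset of $\mathcal F$ on which $c^\top F>0$ is nonempty.

Let $F\in\mathcal F$ and $x\in W(\xi,\xi')$. Letting $t\to\pm\infty$ in $\phi(x)=T_\mu^t\phi(x)$ shows that the coordinates with $\mu<a$ or $\mu>b$ vanish at $x$. It also shows that the blocks $\mu=a$ and $\mu=b$ equal $\kappa^-(x)(1,s_\xi)$ and $\kappa^+(x)(1,s_{\xi'})$, where $\kappa^\pm>0$ do not depend on $F$. So $F(x)$, up to scale, determines $\xi$ and $\xi'$, and distinguishes $x$ from every equilibrium.

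The ratio $\kappa^+/\kappa^-$ is continuous on $W(\xi,\xi')$, and $f^t$ multiplies it by $e^{\ell t}$. Hence $\Sigma=\{\kappa^+=\kappa^-\}$ is homeomorphic to the orbit space. If $F$ takes proportional values at two points, they reach $\Sigma$ at the same time, and proportionality persists. It therefore suffices to make the $3\ell-2$ coordinates with $a<\mu<b$, divided by $\kappa^-$, one-to-one on $\Sigma$.

Let $\Sigma_0\subseteq\Sigma$ be compact and $a<\mu<b$. The map $(x,t)\mapsto f^t(x)$ embeds $\Sigma_0\times\R$ as a closed subset of the open set $\{y:a(y)<\mu<b(y)\}$. Given a continuous $g$ on $\Sigma_0$, define $\phi$ on this subset by $T_\mu^t\phi(x)=\gamma(t)g(x)$, where $\gamma$ is a bump function of integral one. Extend $\phi$ with compact support in the open set. Then $S_\mu\phi=g$ on $\Sigma_0$, and $S_\mu\phi$ vanishes at the equilibria.

Thus restriction of the normalized middle coordinates is a continuous affine surjection from $\mathcal F$ to $C(\Sigma_0,\R^{3\ell-2})$. It is open by the open mapping theorem. Since $3\ell-2\geq2(\ell-1)+1$, the maps $F$ for which this restriction is one-to-one form a dense $G_\delta$ set. Countably many such $\Sigma_0$ exhaust all the sets $\Sigma$. Baire's theorem gives an $F$ that works for all of them and has $c^\top F>0$. Normalize it as in Remark~\ref{rem:norm}. \hfill\qed
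\end{pf*}

\begin{pf*}{Proof of optimality.}
The gradient flow $\dot\theta_i=\sin\theta_i$ on the $d$-torus has a chain of equilibria $\xi_0,\dots,\xi_d$, each joined to the next by two transverse trajectories. Take the connected sum of $3d+2$ tori along balls that avoid these chains, and extend the potentials and metrics from neighborhoods of the chains. Perturb the result to a Morse--Smale gradient flow \citep{sma61}. Hyperbolic equilibria and transverse connections persist, so there are $3d+2$ disjoint chains.

Suppose its time-one map has a one-to-one immersion $F$ of order $n<3d+2$. We use the notation of Lemma~\ref{lem:nec}. If a trajectory converges to an equilibrium $\xi$, the almost periodic sequence $K^t[u^\pm]$ in \eqref{eq:lead} converges, so it is constant and $u^\pm$ is proportional to $F(\xi)$. Since $a=b$ implies $u^-=u^+$, the index of the space $V_j$ containing $F(\xi_i)$ strictly increases along a chain.

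Call an equilibrium $\xi$, with $F(\xi)\in V_j$, \emph{exceptional} if $\dim V_j=1$, or if $\dim V_j\leq3$ and $F(\xi)\in BV_j\cap\ker B$. In the second case that subspace is a line. So each $V_j$ accounts for at most one exceptional equilibrium, and some chain contains none. The $d+1$ spaces of this chain all have dimension at least two.

Consider two consecutive equilibria of the chain. Suppose their spaces are $V_j$ and $V_{j+1}$, both of dimension at most three. As neither equilibrium is exceptional, $\nu^\pm=0$ on both connecting trajectories. Then $F$ maps these trajectories into the affine line through the images of the two equilibria. This embeds a circle in a line, which is impossible.

Hence each of the $d$ links either skips a space $V_j$ or has an end in a space of dimension at least four. A space of the latter kind has two extra dimensions and serves at most two links. Therefore $n\geq2(d+1)+d$, a contradiction. \hfill\qed
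\end{pf*}

\section{Examples}

\begin{exmp}
The map $x\mapsto(3x-1)/(3-x)$ on $[-1,1]$ underlies the first three examples of \cite{rso26}, and is itself linear-fractional. Their fourth example is $f(x)=2\Theta x/(\|x\|+1)$, with $\Theta$ a planar rotation. On the closed unit disc, $F(x)=(x,\|x\|,1)$ satisfies
\[
\begin{bmatrix}2\Theta&0&0\\0&2&0\\0&1&1\end{bmatrix}F(x)=(\|x\|+1)\,F(f(x)).
\]
For the bistable equation $\dot x=x-x^3$ on $[-1,1]$, the map
\[
F(x)=\big(1-x^2,\ \max(x,0)^2,\ \min(x,0)^2\big)
\]
is a one-to-one immersion of the time-one map, with $A=\diag(1,e^2,e^2)$ and $c=(1,1,1)^\top$.
\end{exmp}

\begin{exmp}
The Duffing oscillator $\ddot x+\dot x/2-x+x^3=0$ has no continuous one-to-one linear immersion \citep{los25}. Its energy $\mathcal E=\dot x^2/2+(x^2-1)^2/4$ satisfies $-\mathcal E\leq\dot{\mathcal E}\leq0$. So the flow is complete, and its time-one map extends to the sphere $\R^2\cup\{\infty\}$. The limit sets are $\infty$ and the three equilibria, and ordering them by decreasing energy gives strict levels. Theorem~\ref{thm:diag} yields a one-to-one linear-fractional immersion that is continuous on the whole plane, including the basin boundary.
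\end{exmp}

\begin{exmp}
Consider the time-one map of $\dot x=\sin y$, $\dot y=\cos y$ on $\R^2\cup\{\infty\}$. Here $\C=\{\infty\}$, and every other trajectory is homoclinic. A trajectory meets a compact subset of the plane during at most two time windows of bounded length, so \ref{t3} holds with $N=2$. Condition \ref{t4} holds with $X_1=\{\cos y=0\}\cup\{\infty\}$ and $X_2=\X$. By Corollary~\ref{cor:finite} a one-to-one linear-fractional immersion exists, and by Theorem~\ref{thm:diag} its matrix cannot be diagonalizable.

In contrast, the time-one map of $\dot\theta=\sin^2\theta$ on the circle has a heteroclinic cycle, so it has no such immersion.
\end{exmp}

\begin{exmp}\label{ex:shift}
Let $f$ be the shift on $[0,1]^\Z$, and let $\X$ be the smallest closed invariant set containing the sequences listed below. In each case $\dim\X\leq1$.

(a) Take the sequences $x_k=(\gamma(t/k))_{t\in\Z}$, $k\geq1$, where $\gamma:\R\to[0,1]$ is continuous, $\gamma(0)=1$, and $\gamma(\pm\infty)=0$. Then $\C$ is the arc of constant sequences, which we identify with $[0,1]$. Its complement is discrete, and \ref{t1}, \ref{t3} and \ref{t4} hold. For $\gamma(s)=1/(1+s^2)$, \ref{t2} holds with $h$ the zeroth coordinate, so a one-to-one immersion exists. For compactly supported $\gamma$ there is none. Indeed, $\C$ is a single level $C_j$, and the trajectory of $x_k$ approaches it uniformly as $k\to\infty$. Condition \ref{t2} and Lemma~\ref{lem:rat}(a), applied to $s\mapsto R_{x_k,j}(ks)$, would make $h\circ\gamma$ rational. But $h\circ\gamma$ is constant on a half-line and is not constant.

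(b) Take, for each $k$, a sequence with $k$ ones spaced $k$ apart and zeros elsewhere. Then $\C=\{0\}$, so \ref{t1} and \ref{t2} hold. Condition \ref{t4} holds with $X_1$ the set of sequences with at most one nonzero entry. Only \ref{t3} fails.

(c) For each list $1=k_0<k_1<\dots<k_r$, take the sequence with entry $1$ at $k_0$, entry $1/k_{i-1}$ at $k_i$ for $i\geq1$, and zeros elsewhere. Beyond any position $T$, at most one entry exceeds $1/T$. Hence $\C=\{0\}$, and \ref{t1}--\ref{t3} hold with $N=2$. Appending $k_{r+1}\to\infty$ to a list gives points that converge to the original point, while their trajectories do not converge uniformly. Under \ref{t4}, the longer lists would eventually lie in a strictly higher set $X_l\setminus X_{l-1}$. This can be repeated indefinitely, so only \ref{t4} fails.
\end{exmp}

\section{Conclusion}

We have characterized the homeomorphisms of compact finite dimensional metric spaces that have continuous one-to-one linear-fractional immersions, both in general and with a diagonalizable matrix. Once one normalization is allowed, several limit sets are no longer an obstruction in themselves. What matters is the dynamics on and near the limit sets, the order of the connections between them, and the way trajectories break in the limit. Our constructions give continuous maps and are not algorithms. Noninvertible systems, and the learning of these immersions from data, are not addressed here.

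\end{document}
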